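# Minimax limits for the latent precision matrix in high-dimensional regression with rare outcomes of mixed type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the latent Gaussian regression of $q\le n$ binary and continuous outcomes on $p>n$ covariates. Ghosh and Deshpande (2025) state that their posterior for the sparse residual precision matrix $\Omega$ contracts at the Gaussian rate, with no condition on the regression. Suppose that at least half of the outcomes are binary, each outcome depends on at most $s\ge2$ covariates, and the linear predictors are bounded by $L\in[1,\sqrt{2\log n}]$. Suppose also that $\Omega$ has at most $m$ edges, $q\le m\le q^2/2$, and eigenvalues in $[1/\kappa,\kappa]$ for a fixed $\kappa>1$. We prove that, for the worst fixed design and up to logarithmic factors, the minimax squared Frobenius risk is at least
$$
\min\Big\{q,\ \frac{q\,e^{\kappa L^2}}{n}+\frac{m\,e^{L^2}}{n}+q\Big(\frac{e^{\kappa L^2}s\log p}{n}\Big)^2\Big\}.
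$$
A sequential estimator attains this bound for every design, again up to logarithms, if $m\le qe^{2(\kappa-1)L^2}$ or $(s\log p)^2\le ne^{-L^2}$. The eigenvalue bound therefore enters as an exponent, and the costs of rare outcomes and of unknown covariate effects multiply. For a fixed number of outcomes with a common prevalence, we also determine exactly which covariance matrices can be told apart. It follows that the stated contraction theorem fails for every prior.

## 1 Introduction

Joint models for binary and continuous outcomes are often fitted to learn how the outcomes remain associated after adjusting for covariates. Many of the binary outcomes in such studies, like a diagnosis or the presence of a species, are rare. We ask how much can then be learned about the residual dependence.

We work in the model of Ghosh and Deshpande (2025), henceforth GD. A latent vector $z_i\sim\mathcal N_q(B^\top x_i,\Omega^{-1})$ is observed exactly in some coordinates and only through its sign in the others. GD's Theorem 2 states that their `mixed-mSSL` posterior contracts around $\Omega$ at squared rate $(q+s_0^\Omega)\log q/n$, where $s_0^\Omega$ is the number of edges. The theorem bounds the eigenvalues of $\Omega$ but restricts neither $B$ nor the design. It is one of their two main theoretical additions to Wang et al. (2025).

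We determine how far a statement of this kind can go. Let $\kappa$ be the eigenvalue bound, $L$ a bound on the linear predictors, and $\pi_0=\Phi(-L)$ the smallest permitted prevalence. Up to logarithmic factors, three effective sample sizes appear.

- **Covariate effects:** the linear predictors can be estimated as if from $n\pi_0$ observations.
- **Weak residual correlations:** between two binary outcomes, the worst-case number is $n\pi_0^2$.
- **Strong residual correlations:** the worst-case number is $n\pi_0^{2\kappa}$, and for the worst design it must exceed the complexity $s\log p$ of the regression.

Theorem 1 proves the lower bounds. Theorem 2 gives an estimator that needs no condition on the design. Up to logarithms, it matches the lower bound for the entries of $\Omega^{-1}$ throughout our parameter range, and for $\Omega$ under either condition in the abstract. Theorem 3 shows that, with a common prevalence and fixed $q$, rare outcomes censor the latent correlations from below. This yields a counterexample to GD's Theorem 2.

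The closest earlier guarantees keep $L$ bounded. Fan et al. (2017) obtain Gaussian rates without covariates, assuming bounded thresholds and correlations bounded away from $\pm1$. Chakraborty et al. (2021) allow a fixed number of covariates with bounded linear predictors. Cheng and Chen (2026) obtain matching bounds for one-bit Toeplitz covariances near the identity, with thresholds in a compact set. For one pair of variables, the joint tail exponent $2/(1+\rho)$ is classical (Ledford and Tawn, 1996), and empty cells are a known practical problem (Savalei, 2011). To our knowledge, minimax bounds for $\Omega$ that track $L$ in the presence of an unknown high-dimensional regression are new.

Section 2 defines the problem and Section 3 describes the estimator. Section 4 states the results, which are proved in the Supplementary Materials. Section 5 discusses what remains open.

## 2 Modeling Rare Mixed-type Responses

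Let $X\in\mathbb R^{n\times p}$ be a fixed design, and put $\mu_{ik}=(XB)_{ik}$ and $\Sigma=(\sigma_{jk})=\Omega^{-1}$. The vectors $z_i\sim\mathcal N_q(\mu_i,\Sigma)$ are independent. We observe $y_{ik}=z_{ik}$ for the continuous outcomes and $y_{ik}=\mathbb 1(z_{ik}\ge0)$ for the $q_b$ binary outcomes. As in GD, $\sigma_{kk}=1$ when $k$ is binary.

Fix $\kappa>1$, which GD call $k_1$. Let $\Theta(X)$ contain the pairs $(B,\Omega)$ that satisfy the following.

- **(C1)** Each column of $B$ has at most $s$ non-zero entries.
- **(C2)** $|\mu_{ik}|\le L$ for all $i$ and $k$.
- **(C3)** $\Omega$ has eigenvalues in $[1/\kappa,\kappa]$ and at most $m$ non-zero entries above the diagonal.

Under (C3), the latent correlation of two binary outcomes lies in $[-r,r]$, where $r=1-1/\kappa$. We study
$$
\mathcal R=\sup_X\inf_{\hat\Omega}\sup_{\Theta(X)}\mathbb E\|\hat\Omega-\Omega\|_F^2,
\qquad
\mathcal R_\infty=\sup_X\inf_{\hat\Sigma}\sup_{\Theta(X)}\mathbb E\max_{j,k}(\hat\sigma_{jk}-\sigma_{jk})^2 .
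$$
The rates are expressed through
$$
N_t=ne^{-tL^2},\qquad D=s\log p,\qquad \varepsilon_t^2=\frac1{N_t}+\frac{D^2}{N_t^2}.
$$
Up to a power of $L$, $N_t$ equals $n\pi_0^{2t}$. Throughout, $L\ge1$, and $c$ and $C$ are positive constants depending only on $\kappa$ unless stated otherwise. We write $h(f,g)=\|\sqrt f-\sqrt g\|_2$ for Hellinger distance. The standard bivariate normal density and distribution function with correlation $\rho$ are $\phi_2(\cdot\,;\rho)$ and $\Phi_2(\cdot\,;\rho)$.

### 2.1 The equal-prevalence submodel

Take any design whose first column has entries $\pm1$. Let the first row of $B$ equal $-L$ on the binary outcomes, and let all other entries vanish. When $x_{i1}=-1$, negate the continuous outcomes of unit $i$ and flip its binary outcomes. The data are then i.i.d., each binary outcome has prevalence $\pi_0$, and we call their common law $P_\Sigma$.

**Lemma 1 (Information about binary pairs).** *Let $\Sigma$ and $\Sigma'$ have eigenvalues in $[1/\kappa,\kappa]$ and differ only in entries between distinct binary outcomes. Then*
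$$
h(P_\Sigma,P_{\Sigma'})\le CL\sum_{j<k}\Big|\int_{\sigma_{jk}}^{\sigma'_{jk}}\exp\Big\{-\frac{L^2}{2(1+t)}\Big\}\,dt\Big| .
$$

The constant does not depend on $q$. Observing further outcomes, even continuous ones, therefore cannot improve this bound on the effect of changing a single entry. We prove Lemma 1 in Section A.1.

## 3 A Sequential Algorithm for parameter estimation

With an arbitrary design, $B$ need not be identified, and a fit on half of the sample need not predict the other half. We instead predict each unit from the preceding units. We then insert the predictions into estimating equations that are insensitive to first-order errors.

The ingredients are known: cumulative bounds for Bayesian prediction (Barron, 1987; Walker, 2004), orthogonal moments (Chernozhukov et al., 2018), and sequentially updated nuisance estimates (Luedtke and van der Laan, 2016). The work lies in controlling bias and variance uniformly in the tails. The algorithm uses $s,m,L$ and $\kappa$, and it is not computationally efficient.

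**Step 1: predicting each outcome.** Let $\mathcal N$ be a minimal $1/n$-net, in the supremum norm, of the set $\{X\beta:\|\beta\|_0\le s,\ \|X\beta\|_\infty\le L\}$. For a continuous outcome, pair its points with $O(n)$ variances in $[1/\kappa,\kappa]$ spaced at most $1/(\kappa n)$ apart. Each $\nu\in\mathcal N$ then specifies marginal densities $f_1^\nu,\dots,f_n^\nu$ for $y_{1k},\dots,y_{nk}$.

Under the uniform prior on $\mathcal N$, let $\bar f_i$ be the predictive density of $y_{ik}$ given $y_{1k},\dots,y_{i-1,k}$. Choose $\nu$ to minimize $h(f_i^\nu,\bar f_i)$ and call its $i$th mean $\hat\mu_{ik}$. For binary $k$, put $\hat u_{ik}=\Phi(\hat\mu_{ik})$.

**Step 2: estimating $\Sigma$.** Let $F_\rho(u)=\Phi_2(\Phi^{-1}(u_1),\Phi^{-1}(u_2);\rho)$. For $y\in\{0,1\}^2$, define
$$
\psi(y;u,\rho)=y_1y_2-F_\rho(u)-\nabla F_\rho(u)^\top(y-u).
$$

- For distinct binary $j,k$, let $S(\rho)=\sum_i\psi((y_{ij},y_{ik});(\hat u_{ij},\hat u_{ik}),\rho)$. Take the grid of $2n+1$ equally spaced points from $-r$ to $r$. Let $\hat\sigma_{jk}$ be the smallest grid point with $S(\rho)\le0$, or $r$ if there is none. Set $\hat\sigma_{kk}=1$.
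- For continuous $j,k$, possibly equal, let $\hat\sigma_{jk}$ be $n^{-1}\sum_i(y_{ij}-\hat\mu_{ij})(y_{ik}-\hat\mu_{ik})$, truncated to $[-\kappa,\kappa]$.
- For continuous $j$ and binary $k$, let $\hat\sigma_{jk}=\hat\sigma_{kj}$ minimize $|U-tW|$ over $|t|\le\kappa$, where
$$
U=\sum_i(y_{ij}-\hat\mu_{ij})(y_{ik}-\hat u_{ik}),\qquad
W=\sum_i\{\phi(\hat\mu_{ik})-\hat\mu_{ik}(y_{ik}-\hat u_{ik})\}.
$$

**Step 3: estimating $\Omega$.** Let $\hat\Omega$ minimize $\operatorname{tr}(\hat\Sigma\,\Omega')-\log\det\Omega'$ over all $\Omega'$ satisfying (C3).

## 4 Theoretical Results

In Sections 4.1 and 4.2 we assume

- **(R)** $8\le q\le n<p$, $\ q_b\ge q/2$, $\ q\le m\le q^2/2$, $\ 2\le s\le n$, and $1\le L^2\le2\log n$.

The condition $m\ge q$ costs nothing in a comparison with GD, whose rate depends on $q+s_0^\Omega$. The upper limit on $L$ corresponds to a prevalence of about $1/n$. Define
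$$
\mathcal E=\frac q{N_\kappa}+\frac m{N_1}+q\Big(\frac{D}{N_\kappa}\Big)^2 .
$$

### 4.1 Lower bounds for estimating $\Omega$

**Theorem 1 (Minimax lower bound).** *Under (R),*
$$
\mathcal R\ge\frac{c\,\min\{q,\mathcal E\}}{\log^2n},
\qquad
\mathcal R_\infty\ge\frac{c\,\min\{1,\varepsilon_\kappa^2\}}{\log^2n}.
$$
*With the terms involving $D$ removed, both bounds hold when $B$ is known, for every design whose first column has entries $\pm1$.*

The first term of $\mathcal E$ comes from strongly negatively correlated pairs of rare outcomes, which almost never occur together. The second comes from many weak correlations.

The third term comes from the regression. A covariate that affects only a few units can produce as many co-occurrences as a change in the latent correlation. A second-order term $s\log p/n$ is familiar from Gaussian problems (Ren et al., 2015). Here the denominator is $N_\kappa$, although the regression itself has the much larger effective sample size $N_{1/2}$. The design used for this term has entries in $\{0,1\}$ and is not well conditioned.

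### 4.2 Upper bounds for every design

**Theorem 2 (Design-free upper bound).** *Under (R), for every $X$ and every $(B,\Omega)\in\Theta(X)$, the estimators of Section 3 satisfy*
$$
\mathbb E\|\hat\Omega-\Omega\|_F^2\le CL^4\log n\cdot\min\Big\{q,\ \mathcal E+\frac{mD^2}{N_1^2}\Big\},
$$
$$
\mathbb E\max_{j,k}(\hat\sigma_{jk}-\sigma_{jk})^2\le CL^4\log n\cdot\min\{1,\varepsilon_\kappa^2\}.
$$
*Moreover, with probability at least $1-C/n$, we have $\max_kn^{-1}\sum_i(\hat\mu_{ik}-\mu_{ik})^2\le CD/N_{1/2}$.*

The two theorems determine $\mathcal R_\infty$ up to logarithmic factors throughout (R). The extra term $mD^2/N_1^2$ is at most $\mathcal E$ if
$$
m\le qe^{2(\kappa-1)L^2}\qquad\text{or}\qquad D^2\le N_1 .
$$
In either case, $\mathcal R$ equals $\min\{q,\mathcal E\}$ up to logarithmic factors. The same is true whenever $m=O(q)$, which covers trees and bounded-degree graphs.

For bounded $L$, $q=n^b$ and $D=O(\sqrt n)$, Theorem 2 gives the rate $m\log q/n$ stated by GD. When $L$ grows, there is a sharp threshold.

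**Corollary 1 (Threshold for consistency).** *Assume (R), $L^2=2\gamma\log n$ and $D=n^{\alpha+o(1)}$, for fixed $\gamma\in(0,1]$ and $\alpha\ge0$.*

1. *If $\alpha+2\kappa\gamma<1$, then $\mathcal R_\infty\to0$.*
2. *If $\alpha+2\kappa\gamma>1$, then $\liminf\mathcal R_\infty>0$ and $\liminf\mathcal R/q>0$.*
3. *If $\alpha+\gamma<1$, the linear predictors are estimated consistently in average squared error, for every design.*

Here $\pi_0=n^{-\gamma+o(1)}$. Thus about $s\log p/\pi_0$ observations suffice for the linear predictors, while the latent correlations need about $s\log p/\pi_0^{2\kappa}$. All our statements about $\mathcal R_\infty$ remain true if (C1) is replaced by GD's row sparsity, meaning that $B$ has at most $s$ non-zero rows.

One might hope to avoid the third term by adding GD's design assumption (A3). That assumption bounds the entries of $X$ and bounds from below the eigenvalues of $n^{-1}X_S^\top X_S$ for all $|S|<n$. It cannot hold in their growth regime. To see this, take $k=\lfloor(n-1)/2\rfloor$. Under (A3), the $\binom pk$ sums of $k$ columns are separated by a multiple of $\sqrt n$ and have norm $O(n^{3/2})$. A volume bound gives $\binom pk\le\{O(n)\}^n$, so $\log p=O(\log n)$. This contradicts their (A1).

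### 4.3 Which precision matrices can be told apart

Let $\Sigma^{(\gamma)}$ be obtained from $\Sigma$ by replacing each entry $\sigma_{jk}$ between distinct binary outcomes with $\max\{\sigma_{jk},2\gamma-1\}$.

**Theorem 3 (Rare outcomes censor the correlations).** *Consider the equal-prevalence submodel with $q$ fixed and $L^2=2\gamma\log n$, where $0<\gamma<1$. Fix positive definite $\Sigma$ and $\Sigma'$ with unit variances for the binary outcomes. The total variation distance between $P_\Sigma^{\otimes n}$ and $P_{\Sigma'}^{\otimes n}$ tends to zero if $\Sigma^{(\gamma)}=\Sigma'^{(\gamma)}$, and to one otherwise.*

Sparsity need not resolve this ambiguity. Take three binary outcomes and $\gamma\in[1/3,1)$. Let $(\sigma_{12},\sigma_{23},\sigma_{13})$ be either
$$
\big(-\tfrac1{\sqrt2},-\tfrac1{\sqrt2},\tfrac12\big)\qquad\text{or}\qquad\big(-\tfrac1{\sqrt2},-\tfrac1{2\sqrt2},\tfrac12\big).
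$$
The two graphs are the paths $1-2-3$ and $2-1-3$. Both have two strong edges, yet asymptotically no test separates them better than guessing.

**Corollary 2 (No prior gives the Gaussian rate).** *Let $\kappa>1$, $1/(2\kappa)<\gamma<1$ and $L^2=2\gamma\log n$. Consider the equal-prevalence submodel with any sequence $q_n$ and $q_b\ge2$. There are two sequences of one-edge precision matrices with eigenvalues in $(1/\kappa,\kappa)$ such that no sequence of priors has a posterior that is consistent in Frobenius norm at both.*

With $q_n=n^b$ and $b<1/2$, these matrices satisfy the assumptions of GD's Theorem 2, so that theorem does not hold as stated. The matrix $B$ has one non-zero row and $\|B\|_1\le q\sqrt{2\log n}$. It therefore also meets their sparsity and signal-size conditions (A2) and (A4).

The gap in their argument is the removal of the conditioning on the latent matrix $Z$. Their conditional lemma concerns $Z$ drawn from the true model. It is then integrated against the posterior law of $Z$ given $Y$, which is a different distribution.

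## 5 Discussion

For Gaussian outcomes, an eigenvalue bound affects only the constants in the rate. With rare binary outcomes, it determines the power of the prevalence by which the sample size is discounted. The effect is visible at ordinary values. Two outcomes with prevalence $5\%$ and latent correlation at most $-0.75$ occur together with probability below $1.2\times10^{-7}$. Even $10^5$ observations then say almost nothing about where in $(-1,-0.75]$ the correlation lies.

Several questions remain open. Our bounds differ by logarithmic factors, and the Frobenius bounds may differ by more when both conditions in Section 4.2 fail. We do not know the best dependence on $s\log p$ for bounded designs that are well conditioned on sets of $O(s)$ columns. Finally, Theorem 2 concerns a combinatorial estimator. We have not shown that the `mixed-mSSL` posterior, or any polynomial-time method, attains its rate.

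# Supplementary Materials

## A Proofs

We use Plackett's (1954) identity: a Gaussian density $\varphi$ satisfies $\partial\varphi/\partial\sigma_{jk}=\partial^2\varphi/\partial z_j\partial z_k$ for $j\ne k$. In particular, $\partial_\rho\Phi_2=\phi_2$. We also use $\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\le\sqrt n\,h(P,Q)$ and
$$
\phi_2(-L,-L;t)=\frac{e^{-L^2/(1+t)}}{2\pi\sqrt{1-t^2}},\qquad
\frac1{1+t}\ge\frac1{1+t_0}-\frac{t-t_0}{(1+t_0)^2}\quad(t,t_0>-1).\tag{A1}
$$

### A.1 Proof of Lemma 1

Fix binary outcomes $A=\{j,k\}$ and a covariance matrix with eigenvalues in $[1/\kappa,\kappa]$. Revealing the other latent coordinates $w=z_{A^c}$ can only increase the Fisher information $I_{jk}$ for $\sigma_{jk}$.

The density of $(y_A,w)$ is $f(a,w)=\int_{Q_a}\varphi(v,w)\,dv$, where $Q_a$ is the quadrant corresponding to $a\in\{0,1\}^2$. By Plackett's identity, $\partial f(a,w)/\partial\sigma_{jk}=\pm\varphi(0,w)$. Let $g$ consist of the $A$-coordinates of $\Omega\{(0,w)-\mu\}$. Then
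$$
\varphi(v,w)=\varphi(0,w)\exp(-g^\top v-v^\top\Omega_{AA}v/2).
$$
Integrating over the part of $Q_a$ where $\|v\|_\infty\le(1+\|g\|)^{-1}$ gives $f(a,w)\ge c\,\varphi(0,w)(1+\|g\|)^{-2}$. Hence
$$
I_{jk}\le\sum_a\int\frac{\varphi(0,w)^2}{f(a,w)}\,dw\le C\phi_2(-L,-L;\sigma_{jk})\,\mathbb E[1+\|g\|^2\mid z_A=0].
$$
The vector $\{\Omega(z-\mu)\}_A$ has covariance $\Omega_{AA}$, and its cross-covariance with $z_A$ is the identity. Given $z_A=0$, it has mean $-\Sigma_{AA}^{-1}\mu_A$ and covariance at most $\kappa I$. Thus $I_{jk}\le CL^2e^{-L^2/(1+\sigma_{jk})}$.

The eigenvalue bounds hold along the segment $\Sigma_t=\Sigma+t(\Sigma'-\Sigma)$. If $f_t$ is the density of $P_{\Sigma_t}$, the triangle inequality gives
$$
\|\partial_t\sqrt{f_t}\|_2\le\tfrac12\sum_{j<k}|\sigma'_{jk}-\sigma_{jk}|\,I_{jk}(\Sigma_t)^{1/2}.
$$
Integrating over $t\in[0,1]$ proves the lemma. ∎

### A.2 Proof of Theorem 1

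We first show that a few shifted units can exactly imitate a change in correlation. The idea of hiding a parameter change in a contamination is standard in robust estimation (see Chen et al., 2018). Let $T(\mu,\rho)$ be the law of two binary outcomes with common latent mean $\mu$ and latent correlation $\rho$.

**Lemma A1.** *There is $c_0>0$ such that, whenever $0<\xi\le c_0L^{-2}e^{-L^2}$, some $L'\in[0,L]$ and $\delta\in(0,r]$ satisfy*
$$
(1-\xi)\,T(-L,-r)+\xi\,T(0,-r)=T(-L',-r+\delta),
\qquad
\delta e^{\kappa^2L^2\delta}\ge c\,\xi e^{\kappa L^2}.
$$

*Proof.* Both margins of the mixture equal $\bar u=(1-\xi)\pi_0+\xi/2$, and $\bar u\le1/4$ if $c_0\le1/8$. Define $L'$ by $\Phi(-L')=\bar u$. Then $(L-L')\phi(L)\le\xi/2$, so $0\le L^2-L'^2\le C$.

Let $g(u)=F_{-r}(u,u)$. Its derivative $g'(u)=2\Phi\{\Phi^{-1}(u)\sqrt{(1+r)/(1-r)}\}$ is positive and strictly increasing. The probability of $(1,1)$ under the mixture exceeds that under $T(-L',-r)$ by
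$$
J=(1-\xi)g(\pi_0)+\xi g(1/2)-g(\bar u).
$$
Monotonicity of $g$ gives $J\le\xi$. Subtracting the tangent line at $\bar u$ from $g$ leaves $J$ unchanged, so convexity gives
$$
J\ge\xi\int_{\bar u}^{1/2}\{g'(u)-g'(\bar u)\}\,du\ge\xi\int_{1/4}^{1/2}\{g'(u)-g'(1/4)\}\,du=c\xi .
$$

A $2\times2$ table is determined by its margins and one cell. We therefore need $\delta$ to solve
$$
\int_{-r}^{-r+\delta}\phi_2(-L',-L';t)\,dt=J .
$$
The integral over $[-r/L^2,0]$ alone is at least $cL^{-2}e^{-L^2}$. For small $c_0$, a solution $\delta\in(0,r]$ therefore exists. By (A1) with $t_0=-r$, the integrand is at most $Ce^{-\kappa L^2+\kappa^2L^2\delta}$ on $[-r,-r+\delta]$. Together with $J\ge c\xi$, this gives the inequality. ∎

**Reduction to testing.** It suffices to bound the risk for $\Sigma$. Indeed, projecting $\hat\Omega$ onto the convex set of symmetric matrices with spectrum in $[1/\kappa,\kappa]$ does not increase its loss. After projection, $\|\hat\Omega^{-1}-\Sigma\|_F\le\kappa^2\|\hat\Omega-\Omega\|_F$.

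We use Assouad's argument (Tsybakov, 2009). Let $\nu$ be uniform on $\{-1,1\}^M$, with each coordinate $e$ attached to a different entry $\sigma_e$ above the diagonal. Each $\nu$ determines $\Sigma$ and a law $\mathbb P_\nu$ for the data, possibly a mixture over $B$. Let $\nu^e$ be $\nu$ with coordinate $e$ flipped. Suppose that for each $e$, at least half of all $\nu$ satisfy
$$
|\sigma_e(\nu)-\sigma_e(\nu^e)|\ge\delta,\qquad\mathrm{TV}(\mathbb P_\nu,\mathbb P_{\nu^e})\le1/2.\tag{A2}
$$
For such $\nu$, the mean squared errors for $\sigma_e$ at $\nu$ and $\nu^e$ sum to at least $\delta^2(1-\mathrm{TV})/2$. Averaging gives $\mathcal R_\infty\ge\delta^2/16$ and $\mathcal R\ge cM\delta^2$. Below, unspecified entries of $\Sigma$ are those of the identity.

**Strong correlations.** Work in the equal-prevalence submodel. Form $M=\lfloor q_b/2\rfloor\ge q/6$ disjoint binary pairs. Give pair $e$ correlation $-r$ or $-r+\delta$ according to $\nu_e$, where
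$$
\delta=c_1\min\{L^{-2},(L^2N_\kappa)^{-1/2}\},\qquad c_1\le r .
$$
Condition (C3) holds because $1-r=1/\kappa$ and $1+r\le\kappa$. Lemma 1 and (A1) give $\mathrm{TV}\le CL\delta\sqrt{N_\kappa}$, so (A2) holds for small $c_1$. Hence
$$
\min\{\mathcal R/q,\ \mathcal R_\infty\}\ge cL^{-4}\min\{1,1/N_\kappa\}.\tag{A3}
$$

**Weak correlations.** Stay in the same submodel and put $d=\min\{q_b,\lfloor2m/q_b\rfloor+1\}$. Form $\lfloor q_b/d\rfloor$ disjoint blocks of $d$ binary outcomes. The number $M$ of within-block pairs satisfies
$$
q_b(d-1)/4\le M\le q_b(d-1)/2\le m .
$$
Checking the two possible values of $d$ gives $M\ge c\max\{m,qd\}$.

Each block carries a symmetric matrix $A$ with zero diagonal and off-diagonal entries $\nu_e$. For an absolute constant $C_0$, we have $\|A\|_{\rm op}\le C_0\sqrt d$ with probability at least $3/4$ (Vershynin, 2018, Section 4.4). Call the block good in that case. Give a good block covariance $I+\delta A$ and any other block covariance $I$, where
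$$
\delta=c_2\min\{L^{-2}d^{-1/2},(L^2N_1)^{-1/2}\},\qquad c_2C_0\le r .
$$
The matrix $\Omega$ is block diagonal and satisfies (C3).

For at least half of all $\nu$, the block containing $e$ is good under both $\nu$ and $\nu^e$. Lemma 1 and (A1) with $t_0=0$ then give $\mathrm{TV}\le CL\delta\sqrt{N_1}$. Thus (A2) holds for small $c_2$, and
$$
\mathcal R\ge cL^{-4}\min\{q,m/N_1\}.\tag{A4}
$$

**Unknown covariate effects.** Let $\ell=\lfloor\log(p-1)/\log n\rfloor\ge1$. Let $X$ contain a constant column and the indicators of all non-empty sets of at most $\ell$ units. There are at most $n^\ell\le p-1$ such sets. Every set of at most
$$
K=(s-1)\ell\ge cD/\log n
$$
units is a disjoint union of at most $s-1$ of them. Put
$$
\xi=\min\{K/(2n),\ c_0L^{-2}e^{-L^2}\},\tag{A5}
$$
and take $L'$ and $\delta$ from Lemma A1.

Again form $\lfloor q_b/2\rfloor$ disjoint binary pairs, and give all other outcomes mean zero. Treat the pairs independently, as follows.

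- If $\nu_e=1$, pair $e$ has correlation $-r+\delta$ and both means equal $-L'$ at every unit.
- If $\nu_e=-1$, pair $e$ has correlation $-r$. Draw a set $H_e$ by including each unit independently with probability $\xi$, conditioned on $|H_e|\le K$. Both means are $0$ on $H_e$ and $-L$ elsewhere.

All these parameters lie in $\Theta(X)$. Without the conditioning, Lemma A1 shows that the two cases give the same law. The conditioning changes that law by at most $\mathbb P(|H_e|>K)\le n\xi/K\le1/2$ in total variation. So (A2) holds.

Lemma A1 also gives $\delta\ge c\min\{L^{-2},\xi e^{\kappa L^2}\}\ge c\min\{L^{-2},K/N_\kappa\}$. Since $L^2\le2\log n$,
$$
\min\{\mathcal R/q,\ \mathcal R_\infty\}\ge\frac{c}{\log^2n}\min\{1,D^2/N_\kappa^2\}.\tag{A6}
$$
Combining (A3), (A4) and (A6) proves the theorem. For $\mathcal R_\infty$ a single pair suffices, and then $B$ has at most $s$ non-zero rows. ∎

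### A.3 Sequential prediction

Let $\vartheta(\mu)=\arcsin\sqrt{\Phi(\mu)}$. Put $\Delta_{ik}=\vartheta(\hat\mu_{ik})-\vartheta(\mu_{ik})$ for binary $k$, and $\Delta_{ik}=(\hat\mu_{ik}-\mu_{ik})/L$ for continuous $k$.

**Lemma A2.** *Under (R), for each $k$ we have $\sum_i\Delta_{ik}^2\le CD$ with probability at least $1-2n^{-10}$.*

*Proof.* The set covered in Step 1 is a union of at most $p^s$ balls of radius $L$ in normed spaces of dimension at most $s$. Each has a $1/n$-net of size at most $(3Ln)^s$. Hence $\log|\mathcal N|\le CD$.

Let $f_i$ be the true density of $y_{ik}$. A nearest net point has densities $f_i^*$ with $\chi^2(f_i\|f_i^*)\le C/n^2$. This follows by direct calculation for Gaussians, and by data processing for their signs. Let $a_i=\int\sqrt{f_i\bar f_i}\le\exp\{-h^2(f_i,\bar f_i)/2\}$. With densities evaluated at the data,
$$
\prod_i\bar f_i\ge\frac1{|\mathcal N|}\prod_if_i^*,\qquad
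\mathbb E\prod_i\frac{f_i}{f_i^*}\le C,\qquad
\mathbb E\prod_i\frac{\sqrt{\bar f_i/f_i}}{a_i}=1 .
$$
The last identity follows by successive conditioning. Apply Markov's inequality to both expectations. With probability at least $1-2n^{-10}$,
$$
\sum_ih^2(f_i,\bar f_i)\le20\log n+\log\prod_i\frac{f_i}{\bar f_i}\le30\log n+\log|\mathcal N|+C\le CD .
$$

The density $\hat f_i$ selected in Step 1 satisfies $h(f_i,\hat f_i)\le2h(f_i,\bar f_i)+C/n$. For binary outcomes, $h^2(f_i,\hat f_i)=2-2\cos\Delta_{ik}$. For continuous outcomes, $h^2(f_i,\hat f_i)\ge2-2\exp\{-(\hat\mu_{ik}-\mu_{ik})^2/(8\kappa)\}$. Both expressions are at least $c\Delta_{ik}^2$. ∎

### A.4 Bias and variance of the estimating function

The constants in the next lemma do not depend on the marginal probabilities.

**Lemma A3.** *Let $|\rho|,|\rho_0|\le r$. Let $y\in\{0,1\}^2$ have latent correlation $\rho_0$ and margins $u_l=\Phi(\mu_l)$. For $\hat u\in(0,1)^2$, put*
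$$
G=F_{\rho_0}(u)-F_\rho(u),\qquad\Delta^2=\sum_{l=1}^2(\arcsin\sqrt{\hat u_l}-\arcsin\sqrt{u_l})^2 .
$$
*Then $\psi=\psi(y;\hat u,\rho)$ satisfies*
$$
|\psi|\le3,\qquad|\mathbb E\psi-G|\le C\Delta^2,\qquad\operatorname{Var}\psi\le C\{\phi_2(\mu;\rho)+|G|+\Delta^2\}.
$$

*Proof.* Put $\tau=\sqrt{1-\rho^2}$, $\alpha_1=(\mu_2-\rho\mu_1)/\tau$ and $\alpha_2=(\mu_1-\rho\mu_2)/\tau$. Let $Q=\mu_1^2+\alpha_1^2=\mu_2^2+\alpha_2^2$, so that $\phi_2(\mu;\rho)=e^{-Q/2}/(2\pi\tau)$. Differentiation gives
$$
a_l:=\partial_lF_\rho=\Phi(\alpha_l),\qquad
\partial_{ll}F_\rho=-\frac{\rho\,\phi(\alpha_l)}{\tau\phi(\mu_l)},\qquad
\partial_{12}F_\rho=\frac{\phi_2(\mu;\rho)}{\phi(\mu_1)\phi(\mu_2)} .
$$
In particular, $|\psi|\le3$. Since $v_l:=u_l(1-u_l)\le e^{-\mu_l^2/2}$ and $Q\ge(\mu_1^2+\mu_2^2)/2$,
$$
|\partial_{ll'}F_\rho|\sqrt{v_lv_{l'}}\le C\qquad(l,l'=1,2).\tag{A7}
$$

*Bias.* Write $u_l=\sin^2\theta_l$, and use hats for quantities evaluated at $\hat u$. We have
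$$
\mathbb E\psi-G=F_\rho(u)-F_\rho(\hat u)-\hat a^\top(u-\hat u).
$$
As a function of $\theta$, the right side and its gradient vanish at $\hat\theta$. Its Hessian has entries
$$
4\sqrt{v_lv_{l'}}\,\partial_{ll'}F_\rho+2\,\mathbb 1(l=l')(a_l-\hat a_l)\cos2\theta_l ,
$$
which are bounded by (A7). Taylor's theorem gives the bias bound.

*Variance.* Replacing $\rho_0$ by $\rho$ changes each cell probability by $|G|$, and so changes the variance by at most $C|G|$. We may therefore assume $\rho_0=\rho$.

By (A7), both $a_l\sqrt{v_l}$ and $\sqrt{v_l}$ are $C$-Lipschitz in $\theta$. Hence $|\hat a_l-a_l|\sqrt{v_l}\le C\Delta$. The difference $\psi(y;\hat u,\rho)-\psi(y;u,\rho)$ equals a constant minus $(\hat a-a)^\top y$, so its variance is at most $C\Delta^2$.

It remains to treat $\hat u=u$. Replace $(y_2,\mu_2,\rho)$ by $(1-y_2,-\mu_2,-\rho)$. This changes the signs of $\psi$ and $\alpha_1$ and preserves $\alpha_2$ and $Q$. Using this symmetry and its analogue for $y_1$, we may assume $\alpha_1,\alpha_2\le0$.

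Then $\lambda=-(\alpha_2,\alpha_1)^\top/\tau$ has non-negative entries, and the latent pair satisfies $\lambda^\top z\sim\mathcal N(-Q,Q)$. Therefore
$$
\mathbb P(y_1y_2=1)\le\mathbb P(\lambda^\top z\ge0)\le e^{-Q/2},\qquad a_l^2v_l\le e^{-\alpha_l^2-\mu_l^2/2}\le e^{-Q/2}.
$$
It follows that $\operatorname{Var}(y_1y_2-a_1y_1-a_2y_2)\le9e^{-Q/2}\le C\phi_2(\mu;\rho)$. ∎

### A.5 Proof of Theorem 2

Conditional expectations at unit $i$ are taken given all data from units $1,\dots,i-1$. We use two martingale bounds, each with failure probability at most $Cn^{-10}$.

1. If a martingale $M$ has increments bounded by $b$ and predictable variation $\langle M\rangle$, then $\mathbb P(|M|\ge x,\langle M\rangle\le w)\le2\exp\{-x^2/(2w+2bx)\}$ (Freedman, 1975). For $b=6$, a union bound over dyadic $w$ gives $|M|\le C(\sqrt{\langle M\rangle\log n}+\log n)$.
2. If the increments have conditional sub-exponential norm at most $CL$, the Chernoff bound gives $|M|\le CL\sqrt{n\log n}$.

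These bounds and Lemma A2 are used $O(n^3)$ times. They all hold on an event of probability at least $1-C/n$, on which we now work. Recall that $\log n\le D$.

**Two binary outcomes.** Let $\rho_0=\sigma_{jk}$, and define
$$
V(t)=\sum_i\phi_2(\mu_{ij},\mu_{ik};t),\qquad G(\rho)=\int_\rho^{\rho_0}V(t)\,dt,\qquad N=N_{1/(1-|\rho_0|)} .
$$
By Lemmas A2 and A3 and the first martingale bound, every grid point satisfies
$$
|S(\rho)-G(\rho)|\le CD+C\sqrt{\{V(\rho)+|G(\rho)|+D\}\log n}\le\tfrac12|G(\rho)|+CD+C\sqrt{V(\rho)\log n}.
$$

By (C2), $V(\rho_0)\ge N/(2\pi)$ and $|(\log V)'|\le CL^2$ on $[-r,r]$. Let $\bar V=\max\{V(\rho),V(\rho_0)\}$. Integrating over a subinterval of length $|\rho-\rho_0|/L^2$ next to the endpoint that attains $\bar V$ gives
$$
|G(\rho)|\ge cL^{-2}|\rho-\rho_0|\,\bar V .
$$
Hence $S(\rho)$ is non-zero and has the sign of $\rho_0-\rho$ at every grid point with
$$
|\rho-\rho_0|>\eta:=CL^2\big(\sqrt{\log n/N}+D/N\big).
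$$
The grid spacing is at most $1/n$, so $|\hat\sigma_{jk}-\sigma_{jk}|\le\eta+1/n$.

**Two continuous outcomes.** The $i$th summand has conditional mean $\sigma_{jk}+L^2\Delta_{ij}\Delta_{ik}$. After centering, it has sub-exponential norm at most $CL$. Therefore $|\hat\sigma_{jk}-\sigma_{jk}|\le CL^2(\sqrt{\log n/n}+D/n)$.

**One outcome of each type.** Let $u_{ik}=\Phi(\mu_{ik})$ and $W_0=\sum_i\phi(\mu_{ik})\ge cN_{1/2}$. The $i$th summand of $U$ has conditional mean
$$
\sigma_{jk}\phi(\mu_{ik})+(\mu_{ij}-\hat\mu_{ij})(u_{ik}-\hat u_{ik}),
$$
and the second term is at most $L|\Delta_{ij}\Delta_{ik}|$ in absolute value.

Let $J(u)=\phi(\Phi^{-1}(u))$, so that $J'=-\Phi^{-1}$ and $J''=-1/J$. The $i$th summand of $W$ has conditional mean $J(\hat u_{ik})+J'(\hat u_{ik})(u_{ik}-\hat u_{ik})$. On the relevant range, $u(1-u)|J''|\le C$ and $|J'|\le L$. The Taylor argument of Lemma A3 shows that this mean is within $CL\Delta_{ik}^2$ of $\phi(\mu_{ik})$.

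Lemma A2 and the second martingale bound now give
$$
|U-\sigma_{jk}W_0|+|W-W_0|\le CL(\sqrt{n\log n}+D).
$$
By the definition of $\hat\sigma_{jk}$, we have $|\hat\sigma_{jk}-\sigma_{jk}|W_0\le2|U-\sigma_{jk}W|+2\kappa|W-W_0|$. Since $\sqrt n/N_{1/2}=N_1^{-1/2}$, the error is at most $CL(\sqrt{\log n/N_1}+D/N_1)$.

**Combining the entries.** Let $t_{jk}=1/(1-|\sigma_{jk}|)\le\kappa$ for distinct binary outcomes, and $t_{jk}=1$ otherwise. The three cases show that
$$
(\hat\sigma_{jk}-\sigma_{jk})^2\le CL^4\log n\cdot\varepsilon_{t_{jk}}^2\le CL^4\log n\cdot\varepsilon_\kappa^2 .\tag{A8}
$$
For $a\in\{1,2\}$ and $0\le x\le r$, we claim that
$$
e^{aL^2/(1-x)}\le C(e^{aL^2}+x^2e^{a\kappa L^2}).
$$
If $x\le L^{-2}$, then $L^2/(1-x)\le L^2+\kappa$. If $x\ge r/2$, the claim is immediate. In the remaining case, use $1\le x^2L^4$ and $L^4e^{aL^2/(1-r/2)}\le Ce^{a\kappa L^2}$. With the first inequality in (A8), the claim gives
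$$
|\hat\sigma_{jk}-\sigma_{jk}|\le CL^2\sqrt{\log n}\,(\varepsilon_1+|\sigma_{jk}|\varepsilon_\kappa).
$$

**From $\Sigma$ to $\Omega$.** We follow the convexity argument of Rothman et al. (2008). The matrix $H=\hat\Omega-\Omega$ has at most $q+4m\le5m$ non-zero entries. On the segment from $\Omega$ to $\hat\Omega$, the Hessian of $-\log\det$ is at least $\kappa^{-2}$. The optimality of $\hat\Omega$, Cauchy–Schwarz and $\|\Sigma\|_F\le\kappa\sqrt q$ give
$$
\frac{\|H\|_F^2}{2\kappa^2}\le|\operatorname{tr}\{(\hat\Sigma-\Sigma)H\}|\le CL^2\sqrt{\log n}\,(\sqrt m\,\varepsilon_1+\sqrt q\,\varepsilon_\kappa)\|H\|_F .
$$
Note that $m\varepsilon_1^2+q\varepsilon_\kappa^2=\mathcal E+mD^2/N_1^2$.

The two losses never exceed $\kappa^2q$ and $4\kappa^2$, respectively. This gives the minima in the theorem. It also shows that the exceptional event contributes at most $Cq/n$ and $C/n$ to the expectations, and these amounts are absorbed in the bounds.

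Finally, $\vartheta'(\mu)=\phi(\mu)/\{2\sqrt{\Phi(\mu)\Phi(-\mu)}\}\ge ce^{-L^2/4}$ on $[-L,L]$. Hence $(\hat\mu_{ik}-\mu_{ik})^2\le Ce^{L^2/2}\Delta_{ik}^2$ for both types of outcome. Lemma A2 gives the last assertion. ∎

### A.6 Proof of Corollary 1

Here $N_t=n^{1-2t\gamma}$, so parts 1 and 3 follow from Theorem 2.

For part 2, use the last construction of Section A.2. By (A5),
$$
\xi e^{\kappa L^2}=\min\{K/(2N_\kappa),\ c_0L^{-2}n^{2(\kappa-1)\gamma}\}\ge n^\zeta
$$
for some fixed $\zeta>0$ and all large $n$. Since $\delta\le1$, Lemma A1 gives $2\kappa^2\gamma\delta\log n\ge\zeta\log n-C$. Thus $\delta$ is bounded away from zero, and the conclusion follows from (A2). ∎

### A.7 Proofs of Theorem 3 and Corollary 2

Constants in this subsection may depend on the fixed matrices. Choose $\kappa$ so that both spectra lie in $[1/\kappa,\kappa]$.

Suppose $\Sigma^{(\gamma)}=\Sigma'^{(\gamma)}$. Wherever the matrices differ, the outcomes are binary and both entries are at most $t_0=2\gamma-1$. By (A1), for $-1<t\le t_0$,
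$$
\exp\Big\{-\frac{L^2}{2(1+t)}\Big\}\le n^{-1/2}\exp\{-L^2(t_0-t)/8\}.
$$
Each integral in Lemma 1 is therefore at most $8n^{-1/2}L^{-2}$. The total variation distance is at most $C/L\to0$.

Now suppose that the censored matrices differ in entry $(j,k)$. We give a consistent test in each case.

- If both outcomes are continuous, $n^{-1}\sum_iy_{ij}y_{ik}$ is consistent for $\sigma_{jk}$.
- If exactly one is binary, $\sum_iy_{ij}y_{ik}/\{n\phi(L)\}$ has mean $\sigma_{jk}$ and variance at most $CL^2n^{\gamma-1}\to0$.
- If both are binary, we may assume $\sigma_{jk}>\max\{\sigma'_{jk},t_0\}$. At correlation $\rho$, the count $\sum_iy_{ij}y_{ik}$ is binomial with mean
$$
n\int_{-1}^\rho\phi_2(-L,-L;t)\,dt=n^{1-2\gamma/(1+\rho)+o(1)} .
$$
The mean under $\Sigma$ diverges, and the mean under $\Sigma'$ is of smaller order. By the Chebyshev and Markov inequalities, comparing the count with half of the former mean is a consistent test.

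This proves Theorem 3. ∎

For Corollary 2, the assumption on $\gamma$ gives $2\gamma-1>-r$. Choose distinct $\rho,\rho'\in(-r,\min\{0,2\gamma-1\})$. Give two binary outcomes correlation $\rho$ or $\rho'$, and make all other latent coordinates independent with unit variance. The two precision matrices have one edge and eigenvalues in $(1/\kappa,\kappa)$. Their Frobenius distance is a positive constant.

The remaining outcomes have the same law in both cases and are independent of the pair. By Theorem 3, the two data distributions therefore merge in total variation. Take disjoint balls of fixed radius around the two precision matrices. If the expected posterior mass of the first ball tends to one under the first distribution, it does so under the second as well. The posterior is then inconsistent at the second matrix. ∎
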